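\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Convergence Proof for Stochastic Gradient Descent\\ with Perturbed Forward-Backward Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Kong, Zhang and Yuan proved non-convex and Polyak--\L{}ojasiewicz convergence bounds for stochastic gradient descent (SGD) on a chain of $N$ operators whose intermediate outputs and intermediate gradients are all perturbed. Their proof solves five coupled moment recursions. We give a short proof that needs none of them. The computed gradient is a product of Jacobians plus a term linear in the backward perturbations. Switching the forward perturbations on one at a time gives a single identity, from which both the mean-square error and the bias can be read off. The proof recovers the explicit constants of the original bounds, after corrections to the statement that we show to be necessary. It also allows a step size three times as large and charges only for the predictable part of each forward perturbation in the first-order bias.
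\end{abstract}

\section{Introduction}
Consider a regularized loss that is evaluated by applying $N\ge2$ operators in sequence:
\begin{subequations}
\label{eq:problem}
\begin{align}
\min_{\w\in\R^d}&\quad \ell(\w):=\E_{x\sim\mathcal D}\big[F(x;\w)\big]+\mathcal R(\w),\\
\text{s.t.}&\quad F(x;\w):=y_N\in\R,\qquad y_0=x,\qquad y_i=f_i(y_{i-1},w_i),\quad i=1,\dots,N.
\end{align}
\end{subequations}
The vector $\w$ stacks the weights $w_1,\dots,w_N$, and the regularizer $\mathcal R$ is differentiable. The standard example is a neural network with layers $f_1,\dots,f_N$.

\subsection{SGD with Perturbed Forward and Backward Passes}
Rounding, compression and hardware faults corrupt the quantities passed between operators. Kong, Zhang and Yuan~\cite{KZY} model this by random perturbations $\delta_i^{(t)}$ and $\varepsilon_i^{(t)}$. Iteration $t$ draws a fresh sample $x^{(t)}$, sets $\tilde y_0^{(t)}=x^{(t)}$ and $\tilde v_N^{(t)}=1$, and computes
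\begin{subequations}
\label{eq:sgd}
\begin{alignat}{3}
&\text{(Forward)}\quad& &\tilde y_i^{(t)}=f_i(\tilde y_{i-1}^{(t)},w_i^{(t)})+\delta_i^{(t)},& &i=1,\dots,N,\label{eq:fw}\\
&\text{(Backward)}\quad& &\tilde v_{i-1}^{(t)}=\nabla_1f_i(\tilde y_{i-1}^{(t)},w_i^{(t)})^\top\tilde v_i^{(t)}+\varepsilon_i^{(t)},&\qquad&i=N,\dots,2,\label{eq:bw}\\
&\text{(Gradient)}\quad& &\tilde u_i^{(t)}=\nabla_2f_i(\tilde y_{i-1}^{(t)},w_i^{(t)})^\top\tilde v_i^{(t)},& &i=N,\dots,1,\label{eq:gr}\\
&\text{(Update)}\quad& &\w^{(t+1)}=\w^{(t)}-\gamma\big(\tilde\bu^{(t)}+\nabla\mathcal R(\w^{(t)})\big).& &
\end{alignat}
\end{subequations}
Here $\nabla_1f_i$ and $\nabla_2f_i$ are the Jacobians in the input and in the weight, and $\tilde\bu^{(t)}$ stacks the $\tilde u_i^{(t)}$. With no perturbations, $\tilde\bu^{(t)}$ equals $\bu^{(t)}:=\nabla_{\w}F(x^{(t)};\w^{(t)})$.

The main result of~\cite{KZY} is a convergence bound for~\eqref{eq:sgd}. It comes in a non-convex form (their Theorem~4) and a Polyak--\L{}ojasiewicz (PL) form (their Theorem~5). The second moments of the perturbations are damped by the step size. The error that survives as $\gamma\to0$ involves only their conditional means and the fourth moments of the forward perturbations.

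\subsection{Theoretical Challenges and Contributions}

\subsubsection{Theoretical challenges}
The perturbations may depend on the sample and on each other, and forward perturbations pass through nonlinear maps, so they create bias even when centered. The proof in~\cite{KZY} follows the accumulated errors through the chain. It uses recursions for the second moment, fourth moment and conditional mean of the forward error, and for the second moment and conditional mean of the backward error. These five recursions are unrolled and substituted into one another.

\subsubsection{Contributions}
We follow one perturbation at a time and never estimate an accumulated intermediate error.
\begin{itemize}[leftmargin=3em]
\item[\textbf{C1.}] We replace the five recursions by one deterministic product-rule estimate (Lemma~\ref{lem:one}) and one telescoping identity. The identity gives the mean-square error and the bias together, and the Cauchy--Schwarz inequality turns them into the explicit constants of~\cite{KZY} (Theorem~\ref{thm:error}).
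\item[\textbf{C2.}] We deduce both forms of the main result (Theorems~\ref{thm:nonconvex} and~\ref{thm:pl}) for every $N$ and arbitrarily dependent perturbations. The step-size range is wider, and no term is larger than in~\cite{KZY}.
\item[\textbf{C3.}] The printed statement in~\cite{KZY} differs in two places from what its proof uses: one constant, and the presence of the sample in the conditioning. We adopt the versions used in that proof (Remark~\ref{rem:reading}), and show that the statement is false otherwise.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. The whole proof is in Sections~\ref{sec:error} and~\ref{sec:conv}, and Section~\ref{sec:conclusion} concludes. The appendices contain the counterexamples and a refinement, neither of which the proof uses.

\section{Related Works}
\label{sec:related}

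\textbf{Algorithms with biased gradient oracles.} Passing from the bias and variance of a gradient estimator to a rate is standard. Lemma~\ref{lem:descent} is the descent argument of Ajalloeian and Stich~\cite{AS}, which extends the unbiased analyses in~\cite{GL,KNS}. We include its proof to track the constants.

\textbf{Replacement arguments.} Changing one random input at a time and applying Taylor's formula is Lindeberg's method~\cite{Lin}. Chatterjee~\cite{Cha} developed it for smooth functions of dependent variables, with errors expressed through conditional moments. We use a first-order version in which each input is replaced by zero. The deterministic counterpart is known in numerical analysis as Lady Windermere's fan~\cite{HNW}.

\textbf{Inexact backpropagation.} GACT~\cite{GACT} and Wei et al.~\cite{Wei} Taylor-expand the gradient in compressed stored activations and identify the bias with the remainder. In their setting the forward pass itself is exact. Bakong et al.~\cite{Bak} show that conditionally unbiased errors in the backward pass leave the gradient unbiased. AQ-SGD~\cite{AQ} proves convergence for a particular scheme that compresses activations between pipeline stages.

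\textbf{Perturbed forward-backward passes.} The closest work is~\cite{KZY}, to which the model, the convergence theorems and their constants are due. We know of no other proof of those theorems. Our contribution is the derivation by replacement.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|Z\|_{L^p}:=(\E\|Z\|^p)^{1/p}$. Empty sums are zero. Put
\[
\be^{(t)}:=\tilde\bu^{(t)}-\bu^{(t)},\qquad \ell^*:=\min_{\w}\ell(\w),\qquad \Delta_t:=\E[\ell(\w^{(t)})-\ell^*].
\]
Let $\mathcal F^{(t)}$ be the history before $x^{(t)}$ is drawn, and let $\E_t:=\E[\,\cdot\mid\mathcal F^{(t)}]$. Within an iteration, the information revealed so far is
\[
\mathcal G_i^{(t)}:=\sigma\big(\mathcal F^{(t)},\tilde y_0^{(t)},\dots,\tilde y_i^{(t)}\big),\qquad
\mathcal H_i^{(t)}:=\sigma\big(\mathcal G_N^{(t)},\tilde v_N^{(t)},\dots,\tilde v_i^{(t)}\big).
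\]
We take the perturbations to be square integrable, since otherwise the bounds are infinite. The \emph{predictable part} of a perturbation is its mean given everything that precedes it:
\[
\bar\delta_i^{(t)}:=\E\big[\delta_i^{(t)}\mid\mathcal G_{i-1}^{(t)}\big],\qquad
\bar\varepsilon_i^{(t)}:=\E\big[\varepsilon_i^{(t)}\mid\mathcal H_i^{(t)}\big].
\]

\subsection{Assumptions}
These are the assumptions of~\cite{KZY}, without the parts we do not need. Our $L$, $C$ and $M$ are their $L_{\nabla\ell}$, $C_{\nabla f}$ and $L_{\nabla^2f}$.

\begin{assumption}[\sc Smoothness of the loss]
\label{as:smooth}
The gradient $\nabla\ell$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[\sc Stochasticity]
\label{as:noise}
For every $\w$ and for $x\sim\mathcal D$, the vector $\nabla_{\w}F(x;\w)+\nabla\mathcal R(\w)-\nabla\ell(\w)$ has mean zero and expected squared norm at most $\sigma^2$.
\end{assumption}

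\begin{assumption}[\sc Operator smoothness]
\label{as:op}
There are $C,L_f,L_{\nabla f},M>0$ such that, for all $i$ and $w_i$, the map $f_i(\cdot,w_i)$ is $L_f$-Lipschitz and both Jacobians $J=\nabla_1f_i(\cdot,w_i)$ and $J=\nabla_2f_i(\cdot,w_i)$ satisfy $\|J(y)\|\le C$ for all $y$. In the Frobenius norm, $J$ is $L_{\nabla f}$-Lipschitz and its derivative $DJ$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}[\sc PL condition]
\label{as:pl}
For some $0<\mu\le L$ and all $\w$, $\|\nabla\ell(\w)\|^2\ge2\mu(\ell(\w)-\ell^*)$.
\end{assumption}

The condition $\mu\le L$ is automatic for non-constant $\ell$, because smoothness gives $\|\nabla\ell\|^2\le2L(\ell-\ell^*)$. Put $\lambda:=\min\{C,L_f\}$, so that $\|\nabla_1f_i\|\le\lambda$. Fix any $K\in(0,L_{\nabla f}]$ such that
\begin{equation}
\label{eq:K}
\|DJ(y)[h]\|\le K\|h\|\qquad\text{for all $y$, $h$ and all Jacobians $J$ in Assumption~\ref{as:op}.}
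\end{equation}
This is no extra assumption, since $K=L_{\nabla f}$ always qualifies.

\subsection{The Constants}
Let $C_v:=\max\{1,C^N\}$ and $S_j:=\sum_{p=0}^j(3C^2)^p$. The constants in~\cite[Theorems~1 and~2]{KZY} are
\begin{equation}
\label{eq:const}
\big(C^e_{\delta_i},\,C^b_{\delta_i},\,\tilde C^b_{\delta_i}\big):=C_v^2\sum_{j=i}^{N-1}S_j\,\big(c^e_{j-i},\,c^b_{j-i},\,\tilde c_{j-i}\big),\qquad
C^e_{\varepsilon_{i+1}}:=S_i-1,\qquad C^b_{\varepsilon_{i+1}}:=2(S_i-1),
\end{equation}
where, with $m,n$ ranging over non-negative integers,
\[
c^e_q:=4L_{\nabla f}^2(2L_f^2)^q,\qquad c^b_q:=8K^2(4C^2)^q,\qquad
\tilde c_q:=16M^2(8L_f^4)^q+64K^2L_{\nabla f}^2\!\!\sum_{m+n=q-1}\!\!(8L_f^4)^m(4C^2)^n.
\]
(For $\tilde C^b_{\delta_i}$ we have substituted their auxiliary constants $C_{y_j}^2$ and collected the coefficient of $S_j$.) The perturbations enter the convergence bounds through
\begin{align*}
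V_t&:=\sum_{i=1}^{N-1}\Big(C^e_{\delta_i}\E\|\delta_i^{(t)}\|^2+C^e_{\varepsilon_{i+1}}\E\|\varepsilon_{i+1}^{(t)}\|^2\Big),\\
B_t&:=\sum_{i=1}^{N-1}\Big(C^b_{\delta_i}\E\|\bar\delta_i^{(t)}\|^2+\tilde C^b_{\delta_i}\E\|\delta_i^{(t)}\|^4+C^b_{\varepsilon_{i+1}}\E\|\bar\varepsilon_{i+1}^{(t)}\|^2\Big).
\end{align*}

\begin{remark}[Relation to the printed statement]
\label{rem:reading}
We have made two corrections and one strengthening.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Our $K$ stands for the constant $C_{\nabla^2f}$ of~\cite{KZY}, or for $L_{\nabla f}$ if that is smaller. Their proof uses $C_{\nabla^2f}$ to bound the derivatives of both Jacobians, although their assumption states the bound only for $\nabla_2f_i$. It also produces $C_{\nabla^2f}^2$ in $C^b_{\delta_i}$, where the final formula prints $L_{\nabla^2f}^2$. We follow the proof on both points; Appendix~\ref{app:K} shows that one must.
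\item Our $\sigma$-fields contain the sample $\tilde y_0^{(t)}$. The definition in~\cite{KZY} omits it, but the proof treats the unperturbed outputs as measurable. Appendix~\ref{app:x} shows that it cannot be omitted.
\item In place of $\bar\delta_i^{(t)}$, \cite{KZY} has $\E[\delta_i^{(t)}\mid\mathcal G_i^{(t)}]$. By Jensen's inequality our $B_t$ is at most theirs, so our bounds imply theirs.
\end{enumerate}
\end{remark}

\section{Error Propagation Analysis}
\label{sec:error}
Fix an iteration, drop the superscript $t$, and fix a block $k\in\{1,\dots,N\}$. Unrolling~\eqref{eq:bw} in~\eqref{eq:gr} gives
\begin{equation}
\label{eq:product}
\tilde u_k=\underbrace{X_{k-1}X_k\cdots X_{N-1}}_{=:P(\delta_1,\dots,\delta_{N-1})}+\sum_{j=k}^{N-1}X_{k-1}\cdots X_{j-1}\,\varepsilon_{j+1},
\end{equation}
where $X_{k-1}:=\nabla_2f_k(\tilde y_{k-1},w_k)^\top$ and $X_j:=\nabla_1f_{j+1}(\tilde y_j,w_{j+1})^\top$ for $j\ge k$. Each $X_j$ is a transposed Jacobian evaluated at $\tilde y_j$ and has norm at most $C$. For given $x$ and $\w$, the product $P$ is a deterministic function of the forward perturbations, and $P(0)=u_k$. The next lemma describes its response to one of them. For $q\ge0$, let
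\[
a_q:=K\lambda^q,\qquad b_q:=\tfrac12M\lambda^{2q}+\tfrac32K^2\sum_{m+n=q-1}\lambda^{2m+n}.
\]

\begin{lemma}
\label{lem:one}
Under Assumption~\ref{as:op}, for $1\le i\le N-1$ the map $\varphi_i(z):=P(\delta_1,\dots,\delta_{i-1},z,0,\dots,0)$ satisfies
\[
\|D\varphi_i(z)\|\le\alpha_i,\qquad \|\varphi_i(z)-\varphi_i(0)-D\varphi_i(0)z\|\le\beta_i\|z\|^2
\]
for all $z$, where $(\alpha_i,\beta_i):=C^{N-k}\sum_{j=\max\{i,k-1\}}^{N-1}(a_{j-i},b_{j-i})$.
\end{lemma}

\begin{proof}
Move $z$ along a line with unit velocity $h$, and let primes denote derivatives along it. The first derivatives below are bounded and Lipschitz, so second derivatives exist almost everywhere and Taylor's formula with integral remainder applies.

The factors $X_j$ with $j<i$ are constant. For $j=i+q\ge i$, the chain rule gives
\[
\tilde y_j'=\nabla_1f_j(\tilde y_{j-1},w_j)\cdots\nabla_1f_{i+1}(\tilde y_i,w_{i+1})\,h,
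\]
with $q$ Jacobians of norm at most $\lambda$. Thus $\|\tilde y_j'\|\le\lambda^q$, and by~\eqref{eq:K} any Jacobian evaluated at $\tilde y_j$ has a derivative of norm at most $a_q$. Put $A_q:=a_0+\dots+a_{q-1}$. The product rule gives $\|\tilde y_j''\|\le\lambda^{q-1}A_q$. Differentiating $J(\tilde y_j)'=DJ(\tilde y_j)[\tilde y_j']$ then gives $\|X_j''\|\le M\lambda^{2q}+K\lambda^{q-1}A_q$.

Now apply the product rule to the $N-k+1$ factors of $P$. With sums over $\max\{i,k-1\}\le j\le N-1$,
\begin{align*}
\|P'\|&\le C^{N-k}\sum_j\|X_j'\|\le\alpha_i,\\
\|P''\|&\le C^{N-k}\sum_j\Big(\|X_j''\|+\frac2C\|X_j'\|\sum_{l<j}\|X_l'\|\Big)
\le C^{N-k}\sum_j\big(M\lambda^{2q}+3K\lambda^{q-1}A_q\big)=2\beta_i,
\end{align*}
where $q=j-i$ and we used $\lambda\le C$. Taylor's formula finishes the proof.
\end{proof}

Adding up the responses to the individual perturbations bounds the error and the bias at once.

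\begin{theorem}
\label{thm:error}
Under Assumption~\ref{as:op}, every iteration satisfies
\[
\E\|\be^{(t)}\|^2\le\tfrac54V_t,\qquad \E\big\|\E_t[\be^{(t)}]\big\|^2\le\tfrac34B_t.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: telescoping.} We have $\varphi_1(0)=u_k$ and $\varphi_i(\delta_i)=\varphi_{i+1}(0)$. Hence~\eqref{eq:product} gives
\begin{equation}
\label{eq:key}
e_k=\tilde u_k-u_k=\sum_{i=1}^{N-1}\big(\varphi_i(\delta_i)-\varphi_i(0)\big)+\sum_{j=k}^{N-1}X_{k-1}\cdots X_{j-1}\,\varepsilon_{j+1}.
\end{equation}
By Lemma~\ref{lem:one}, the $i$-th difference has norm at most $\alpha_i\|\delta_i\|$, and it lies within $\beta_i\|\delta_i\|^2$ of $D\varphi_i(0)\delta_i$.

Each perturbation is thus multiplied by a bounded matrix that is known before the perturbation occurs. Indeed, $D\varphi_i(0)$ depends only on $\w,x,\delta_1,\dots,\delta_{i-1}$ and so is $\mathcal G_{i-1}$-measurable, while $X_{k-1}\cdots X_{j-1}$ is $\mathcal H_{j+1}$-measurable. By the tower property, under $\E_t$ we may replace $\delta_i$ and $\varepsilon_{j+1}$ in these linear terms by $\bar\delta_i$ and $\bar\varepsilon_{j+1}$. Since $\E_t$ contracts $L^2$, the triangle inequality yields
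\begin{subequations}
\label{eq:linear}
\begin{align}
\|e_k\|_{L^2}&\le\sum_{i=1}^{N-1}\alpha_i\|\delta_i\|_{L^2}+\sum_{j=k}^{N-1}C^{j+1-k}\|\varepsilon_{j+1}\|_{L^2},\label{eq:linear-e}\\
\|\E_te_k\|_{L^2}&\le\sum_{i=1}^{N-1}\big(\alpha_i\|\bar\delta_i\|_{L^2}+\beta_i\|\delta_i\|_{L^4}^2\big)+\sum_{j=k}^{N-1}C^{j+1-k}\|\bar\varepsilon_{j+1}\|_{L^2}.\label{eq:linear-b}
\end{align}
\end{subequations}
Squaring already gives bounds of the required form. It remains to match the particular constants~\eqref{eq:const}.

\emph{Step 2: the constants.} We use the Cauchy--Schwarz inequality in the form
\begin{equation}
\label{eq:cs}
\Big(\sum\theta Z\Big)^2\le\Big(\sum\theta^2/\omega\Big)\Big(\sum\omega Z^2\Big),\qquad\omega>0.
\end{equation}
Since $K\le L_{\nabla f}$ and $\lambda=\min\{C,L_f\}$, summing geometric series gives
\[
\sum_{q\ge0}\frac{a_q^2}{c^e_q}\le\sum_{q\ge0}\frac{2^{-q}}4=\frac12,\qquad
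\sum_{q\ge0}\frac{a_q^2}{c^b_q}\le\sum_{q\ge0}\frac{4^{-q}}8=\frac16,\qquad
\sum_{q\ge0}\frac{b_q^2}{\tilde c_q}\le\sum_{q\ge0}\frac{8^{-q}}{64}+\frac9{256}\sum_{m,n\ge0}8^{-m}4^{-n}=\frac1{14}.
\]
The last estimate applies~\eqref{eq:cs}, with $Z=1$, to the matching summands of $b_q$ and $\tilde c_q$.

Expand $\alpha_i$ and $\beta_i$ in~\eqref{eq:linear} as sums over $j$. Index the forward terms by $p=j+1-k\ge0$ and $q=j-i\ge0$, and the backward terms by $p=j+1-k\ge1$. Note that $C^{N-k}=C^{N-1-j}C^p\le C_vC^p$. Apply~\eqref{eq:cs} with the following weights; the last column uses $\sum_{p\ge0}3^{-p}=\frac32$ and $\sum_{p\ge1}3^{-p}=\frac12$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\toprule
Inequality&Term $Z$&Bound on $\theta$&Weight $\omega$&Bound on $\sum\theta^2/\omega$\\
\midrule
\eqref{eq:linear-e}&$\|\delta_i\|_{L^2}$&$C_vC^pa_q$&$C_v^2(3C^2)^pc^e_q$&$\frac32\cdot\frac12$\\
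&$\|\varepsilon_{j+1}\|_{L^2}$&$C^p$&$(3C^2)^p$&$\frac12$\\
\midrule
\eqref{eq:linear-b}&$\|\bar\delta_i\|_{L^2}$&$C_vC^pa_q$&$C_v^2(3C^2)^pc^b_q$&$\frac32\cdot\frac16$\\
&$\|\delta_i\|_{L^4}^2$&$C_vC^pb_q$&$C_v^2(3C^2)^p\tilde c_q$&$\frac32\cdot\frac1{14}$\\
&$\|\bar\varepsilon_{j+1}\|_{L^2}$&$C^p$&$2(3C^2)^p$&$\frac14$\\
\bottomrule
\end{tabular}
\end{center}
The last column totals $\frac54$ for~\eqref{eq:linear-e} and $\frac{17}{28}\le\frac34$ for~\eqref{eq:linear-b}. Finally, sum over the blocks $k$. For fixed $j$, the factors $(3C^2)^p$ add up to $S_j$ in the forward terms ($k\le j+1$) and to $S_j-1$ in the backward terms ($k\le j$). By~\eqref{eq:const}, the sums $\sum\omega Z^2$ therefore add up to exactly $V_t$ and $B_t$.
\end{proof}

\section{Convergence of SGD with Perturbed Forward-Backward Passes}
\label{sec:conv}

\subsection{Convergence with Non-Convex Assumption}
Both convergence theorems follow from one descent inequality.

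\begin{lemma}
\label{lem:descent}
Under Assumptions~\ref{as:smooth}--\ref{as:op}, if $0<\gamma\le1/L$, then
\begin{equation}
\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\frac\gamma2\E\|\nabla\ell(\w^{(t)})\|^2+3L\gamma^2\sigma^2+\frac34\Big(L\gamma^2V_t+\frac\gamma2B_t\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $g:=\nabla\ell(\w^{(t)})$, $\be:=\be^{(t)}$ and $\tilde g:=\tilde\bu^{(t)}+\nabla\mathcal R(\w^{(t)})$. Assumption~\ref{as:noise} gives $\E_t\tilde g=g+\E_t\be$. Together with $\|a+b\|^2\le6\|a\|^2+\frac65\|b\|^2$, it also gives
\[
\E_t\|\tilde g\|^2-\|\E_t\tilde g\|^2\le\E_t\|\tilde g-g\|^2\le6\sigma^2+\tfrac65\E_t\|\be\|^2.
\]
By smoothness and $L\gamma\le1$,
\begin{align*}
\E_t\ell(\w^{(t+1)})-\ell(\w^{(t)})
&\le-\gamma\langle g,\E_t\tilde g\rangle+\frac\gamma2\|\E_t\tilde g\|^2+3L\gamma^2\sigma^2+\frac35L\gamma^2\E_t\|\be\|^2\\
&=-\frac\gamma2\|g\|^2+\frac\gamma2\|\E_t\be\|^2+3L\gamma^2\sigma^2+\frac35L\gamma^2\E_t\|\be\|^2.
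\end{align*}
Take expectations and apply Theorem~\ref{thm:error}.
\end{proof}

\begin{theorem}
\label{thm:nonconvex}
Under Assumptions~\ref{as:smooth}--\ref{as:op}, if $0<\gamma\le1/L$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\ell(\w^{(t)})\|^2\le\frac{2\Delta_0}{\gamma T}+6L\gamma\sigma^2+\frac{3L\gamma}{2T}\sum_{t=0}^{T-1}V_t+\frac3{4T}\sum_{t=0}^{T-1}B_t.
\]
\end{theorem}

\begin{proof}
Sum~\eqref{eq:descent} over $t<T$, use $\Delta_T\ge0$, and divide by $\gamma T/2$.
\end{proof}

This implies~\cite[Theorem~4]{KZY}, which requires $\gamma\le1/(3L)$ and has the coefficients $(6,6,6,3)$ in place of $(2,6,\frac32,\frac34)$.

\subsection{Convergence with PL Condition}

\begin{theorem}
\label{thm:pl}
Under Assumptions~\ref{as:smooth}--\ref{as:pl}, if $0<\gamma\le1/L$, then
\[
\Delta_T\le(1-\mu\gamma)^T\Delta_0+\frac{3L\gamma\sigma^2}{\mu}+\frac34\sum_{t=0}^{T-1}(1-\mu\gamma)^{T-1-t}\Big(L\gamma^2V_t+\frac\gamma2B_t\Big).
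\]
In particular, if $\gamma\le1/(3L)$ and $\rho:=1-\mu\gamma/3$, we obtain the bound of~\cite[Theorem~5]{KZY}:
\[
\Delta_T\le\rho^T\Delta_0+\frac{3L\gamma\sigma^2}{\mu}+\sum_{t=0}^{T-1}\rho^{T-t}\Big(L\gamma^2V_t+\frac\gamma2B_t\Big).
\]
\end{theorem}

\begin{proof}
By the PL condition, the first two terms on the right of~\eqref{eq:descent} sum to at most $(1-\mu\gamma)\Delta_t$. Iterate, using $1-\mu\gamma\ge0$ and $\sum_{s\ge0}(1-\mu\gamma)^s=1/(\mu\gamma)$. The second bound follows from $1-\mu\gamma\le\rho$ and $\frac34\le\frac89\le\rho$.
\end{proof}

\subsection{Interpreting the Proof}

\textbf{Forward versus backward perturbations.} By~\eqref{eq:product}, the computed gradient is affine in $\varepsilon$ and nonlinear in $\delta$. Only $\delta$ leaves a Taylor remainder, and the square of that remainder is the fourth-moment term of $B_t$. This accounts for the asymmetry found in~\cite{KZY}.

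\textbf{Dependence on depth.} The numerical bases $2$, $3$, $4$ and $8$ in the constants~\eqref{eq:const} enter our proof only as Cauchy--Schwarz weights. If $C\le1$, then $\alpha_i\le NK$ and $\beta_i\le NM+N^2K^2$, so the coefficients in~\eqref{eq:linear} are polynomial in $N$. By contrast, $S_{N-1}\ge3^{N-1}$ when $C=1$.

\section{Conclusion and Future Works}
\label{sec:conclusion}
The convergence theorems of~\cite{KZY} follow from the product rule, the telescoping identity~\eqref{eq:key} and the usual descent inequality. The telescoping step uses only the order in which the perturbations occur. A natural next step is to find the analogue of Lemma~\ref{lem:one} for general acyclic computational graphs.

\appendix

\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Counterexamples}
We show that the two corrections in Remark~\ref{rem:reading} are necessary. In both examples $N=2$, all variables are scalar, the iterate never moves, and $V_t$ and $B_t$ do not depend on $t$. Taking $\gamma=T^{-1/2}$ and $T\to\infty$ in~\cite[Theorem~4]{KZY} would then give
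\begin{equation}
\label{eq:floor}
\|\nabla\ell(\w^{(0)})\|^2\le3B_0.
\end{equation}

\subsection{The Bias Constant Must Control Both Jacobians}
\label{app:K}
Let $f_1(x,w_1)=w_1$, $f_2(y,w_2)=-10\cos(y/10)$ and $\mathcal R=0$. The assumptions printed in~\cite{KZY} hold with $C=L_f=1$, $L_{\nabla f}=10^{-1}$ and $L_{\nabla^2f}=10^{-2}$. The mixed derivatives vanish, so $C_{\nabla^2f}=10^{-2}$ is allowed if it has to bound only those.

Take $\delta_1^{(t)}\equiv\delta$, $\varepsilon_2^{(t)}\equiv0$ and $w_1^{(0)}=-\delta$. Then $\tilde y_1=0$ and the computed gradient is zero, while $\|\nabla\ell(\w^{(0)})\|^2=\sin^2(\delta/10)$. Putting either $L_{\nabla^2f}$ or this $C_{\nabla^2f}$ in place of $K$ gives $C^b_{\delta_1}=32\cdot10^{-4}$. Then~\eqref{eq:floor} reads $\sin^2(\delta/10)\le0.0096\,\delta^2+O(\delta^4)$, which fails for small $\delta\ne0$.

\subsection{The Conditioning Must Include the Sample}
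\label{app:x}
Let $x=\pm\pi/2$ with equal probabilities, $f_1(x,w_1)=\sin x\sin w_1$, $f_2\equiv0$ and $\mathcal R(\w)=\frac12(w_1-1)^2$. Take no forward perturbations, $\varepsilon_2^{(t)}=\sin x^{(t)}$ and $w_1^{(0)}=0$. Then $\tilde u_1=\sin^2x=1$ cancels the gradient of the regularizer, while $\|\nabla\ell(\w^{(0)})\|=1$.

The variables $\tilde y_1$, $\tilde y_2$ and $\tilde v_2$ are constant. If the sample is left out of $\mathcal H_2^{(t)}$, then $\varepsilon_2^{(t)}$ has conditional mean zero. Hence $B_0=0$, contradicting~\eqref{eq:floor}.

\section{The Mean-Square Bound with Constant One}
Theorem~\ref{thm:error} contains the bias estimate~\cite[Theorem~2]{KZY}. The other auxiliary estimate, \cite[Theorem~1]{KZY}, states $\E\|\be^{(t)}\|^2\le V_t$. The convergence theorems do not need this form, but it follows from the same table. Let $\kappa_k\le\frac54$ denote the sum $\sum\theta^2/\omega$ for block $k$ in~\eqref{eq:linear-e}.

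If $C^2\le\frac23$, keep the factor $C^{N-1-j}=C^{N-k-p}$ instead of bounding it by $C_v=1$. By the binomial theorem,
\[
\kappa_k\le\tfrac12\sum_{p=0}^{N-k}\big(\tfrac13\big)^p\big(\tfrac23\big)^{N-k-p}+\tfrac12\le1.
\]
If $C^2>\frac23$, then $(3C^2)^j\ge\sum_{p<j}(3C^2)^p$, so block $k=1$ carries at least half of $V_t$. That block has no term with $p=0$, so $\kappa_1\le\frac14+\frac12=\frac34$. Hence $\E\|\be^{(t)}\|^2\le\frac12\big(\frac34+\frac54\big)V_t=V_t$.

\end{document}
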